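\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\no}{\noindent}

\title{\Large Learning with incomplete replay\\
-- a Hebb rule that solves finite, observable labyrinths\\ in polynomial time --}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf An animal in a labyrinth makes many decisions and receives one verdict.
Machine learning handles this situation efficiently with algorithms that
estimate values or visit frequencies and organize their own exploration
\cite{e3,rmax,jin,levy}. K\"uhn and Stamatescu \cite{ks} asked whether something
far more primitive suffices: strengthen each step as it is taken, then replay the
steps and weaken them in proportion to the final error. For decisions that
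determine what happens next, their evidence was numerical. We prove that a rule
of this form, with one weight per synapse and slow forgetting, learns every finite
stochastic labyrinth whose places the agent can tell apart and whose journeys last
at most $L$ steps on average under every strategy. With suitable rates, its
time-averaged penalty comes within $\epsilon$ of the optimum after a number of
journeys which is linear in the size of the network, up to logarithms, and
polynomial in $L$ and $1/\epsilon$. The decisive ingredient is a defect of memory:
the replay runs backwards and tends to break off where the synapses are weak. With
complete replay, or with independent lapses, the same rule needs a time exponential
in $L$ in some labyrinths. If the places mature in a prescribed order, the rule
also finds approximate equilibria of finite acyclic games of perfect information
in polynomial time.}

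\bigskip
Learning from the result of a series of actions involves two difficulties. The
result does not say which action was responsible for it. And when each action
determines the situation met next, the good result may never occur at all, since
it can require a long sequence of choices that is exponentially unlikely under
trial and error. The first difficulty concerns the assignment of credit, the
second concerns exploration.

The Association-Reinforcement (AR) Hebb rule of \cite{ks99,ks} was proposed as an
answer to the first. In Phase I every decision strengthens the synapses that
produced it, at a rate $a_1$. In Phase II the decisions are replayed and weakened
at a rate $a_2$ times the global error. For a perceptron classifying independent
patterns, the coarse-grained dynamics shows learning when $\lambda=a_1/a_2$
exceeds a threshold, and independent lapses in the replay merely rescale
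$\lambda$. The purpose of \cite{ks} was wider, however. Labyrinths and chess are
among its motivating examples, and the question was whether mechanisms simple
enough to have evolved can cope with such tasks. It was addressed by simulating an
agent on a board, in the tradition of \cite{ms}. A general answer has to deal with
exploration as well.

Rules that reinforce the moves of a whole path have a long history
\cite{michie,re}. They have been shown to approach optimal behaviour
asymptotically in ergodic decision processes \cite{wn}, in generic game trees
\cite{lw} and in shortest-path problems \cite{fg,kms}. These results do not give
polynomial learning times, and even exact gradient ascent on a softmax policy can
be exponentially slow \cite{li}. Polynomial bounds are known for algorithms
designed for the purpose \cite{e3,rmax,jin}, including the case where only the
total cost of a journey is reported \cite{emm,lm}. Closest to our work is that of
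Levy, Rosenberg, Cohen and Mansour \cite{levy}. Their algorithm uses no model of
the transitions, and treats total-cost feedback by adding a surcharge and
discounting it. Its dependence on $L$ and $\epsilon$ is much better than ours.
What we show is that a polynomial guarantee does not require a purpose-built
algorithm: it holds for a fixed linear Hebb rule whose entire memory is one number
per synapse. We know of no earlier bound of this kind for such a rule.

We first describe the task. A {\it labyrinth} has at most $S$ places, among them a
starting place $x_0$, and finitely many exits. At a place $x$ there are
$A_x\le A$ moves, where $A\ge2$. The move $a$ leads to the place or exit $y$ with
a probability $p(y|x,a)$ unknown to the agent. A {\it journey} runs from $x_0$ to
an exit, and may contain loops. A {\it strategy} $\sigma$ assigns probabilities
$\sigma(a|x)$ to the moves. We assume that, for some integer $L$, the expected
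number of moves to an exit is at most $L$, from every place and under every
strategy. This holds, for example, if each move ends the journey with probability
at least $1/L$. The labyrinth is {\it acyclic} if no place can be visited twice.
In that case the {\it height} $h(x)$ is the largest possible number of moves from
$x$ to an exit, and we take $L$ to be a bound on the heights.

After journey $q$ the agent receives a single, possibly noisy, penalty
$e_q\in[0,1]$. In the ``final outcome'' (FO) problem its mean, given the past and
the journey, is a function $c_q$ of the exit reached. In the ``average error''
(AE) problem, which we consider for acyclic labyrinths, this mean is the sum of
hidden contributions $c_q(x,a)\ge0$ of the moves made. The function $c_q$ is fixed
before journey $q$ and may depend arbitrarily on the past. We write $e_q(\sigma)$
for the mean penalty of a strategy $\sigma$ under $c_q$.

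The agent has one input neuron for each place and one output neuron for each move,
hence at most $N=SA$ synapses. The synapse $(x,a)$ has a weight $J_{xa}\ge0$, and
$J_x=\sum_aJ_{xa}$. The weights $J^{(q)}$ at the beginning of journey $q$
determine the probabilities
\begin{equation}
\pi_q(a|x)=(1-\zeta)\frac{J^{(q)}_{xa}}{J^{(q)}_x}+\frac{\zeta}{A_x}\ ,
\qquad
\rho_q(x)=1-\frac1{J^{(q)}_x}\ . \label{e.choice}
\end{equation}
The agent moves according to $\pi_q$, that is, in proportion to its weights, apart
from a small probability $\zeta$ of a random move. We put $n_q(x)=1$ if $x$ is
visited, and $n_q(x,a)=1$ if $a$ is the move made at the first visit to $x$.
Otherwise these numbers are zero. In the first phase the moves made are
strengthened, whatever their merit:
\begin{equation}
{\rm I.:}\qquad \Delta J_{xa}=a_1\,n_q(x,a)\ . \label{e.one}
\end{equation}

In the second phase the journey is replayed {\it from its end}. For each step $l$,
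taken at the place $x_l$, an independent coin succeeds with probability
$\rho_q(x_l)$. The replay continues from step $l$ to step $l-1$ only if this coin
succeeds. Thus $\omega_l=1$ if the coins of all later steps succeed, and
$\omega_l=0$ otherwise. All replayed moves are weakened by the same amount:
\begin{equation}
{\rm II.:}\qquad \Delta J_{xa}=-a_2\,Y_q(x)\,n_q(x,a)\ ,\qquad
Y_q(x)=\omega_l\,e_q\ , \label{e.two}
\end{equation}
where $l$ is the step of the first visit to $x$. Finally the weights at each place
shrink by a common factor, so that their sum relaxes to the resting value $1$ at a
rate $\gamma$. Altogether
\begin{equation}
J^{(q+1)}_{xa}=\big(1-\gamma\rho_q(x)\big)J^{(q)}_{xa}
+\big(a_1-a_2Y_q(x)\big)\,n_q(x,a)\ . \label{e.rule}
\end{equation}

Equations (\ref{e.one}) and (\ref{e.two}) are the two phases of \cite{ks}. Our
changes are the representation of the input by places, the proportional choice of
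moves, the forgetting, and above all the law of the $\omega_l$, which in
\cite{ks} are independent and identically distributed. Proportional choice with
forgetting is familiar from \cite{re}. Reverse replay \cite{fw} and multiplicative
scaling of synapses \cite{turr} have both been observed, although we make no claim
that they follow these particular equations.

All rates will be expressed through the ratio $\lambda=a_1/a_2$:
\begin{equation}
\zeta=\frac1{\lambda^2}\ ,\quad a_1=\frac1{A\lambda^4}\ ,\quad
a_2=\frac1{A\lambda^5}\ ,\quad \gamma=\frac1{N\lambda^5}\ ;\qquad
\epsilon(\lambda)=\frac{300\,L^2\ln^2(\lambda N)}{\lambda}\ . \label{e.par}
\end{equation}
We call the weights {\it admissible} if $1\le J_x\le1+\lambda S$ at every place.
The rule preserves this property. The blank state $J_{xa}=1/A_x$ is an example.

\begin{theorem}\label{t.main}
Let $\lambda\ge16$ and $T\ge N\lambda^7$, and run the rule with the rates
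(\ref{e.par}) from any admissible weights.

(a) In the FO problem, for every labyrinth as above and every strategy $\sigma$,
\begin{equation}
\frac1T\sum_{q=1}^T\E\big[e_q-e_q(\sigma)\big]\le\epsilon(\lambda)\ .
\label{e.main}
\end{equation}

(b) In the AE problem on an acyclic labyrinth, let Phase II use
$Y_q(x)=\omega_l\,(e_q+h(x)-1)/L$. Then (\ref{e.main}) holds with
$L\,\epsilon(\lambda)$ on the right.
\end{theorem}

An accuracy $\epsilon<1$ in (a) is reached with $\lambda$ of order
$L^2\epsilon^{-1}\ln^2(NL/\epsilon)$. The learning time is therefore $N$ times a
polynomial in $L$, $1/\epsilon$ and $\ln N$. The factor $N$ cannot be avoided. Let
the start lead at random to one of $S-1$ places, at each of which a single unknown
move has penalty $0$ and all others have penalty $1$. At a place seen $m$ times
before, any learner succeeds with probability at most $(m+1)/A$, so its mean
penalty is at least $1-1/A-T/((S-1)A)$.

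Since the initial weights are arbitrary, no earlier experience can trap the agent.
If the labyrinth is exchanged, the theorem applies afresh, although the agent is
neither told of the change nor reset. In part (b) the added number $h(x)-1$ is a
built-in constant of the place, equal for all its moves. The feedback itself
remains the one number $e_q$.

The mechanism can be seen from an informal average of (\ref{e.rule}). Let $d(x)$
be the probability of visiting $x$, let $U(x,a)$ be the mean replayed penalty of
the move $a$, and let $U(x)$ be its average over the moves. To leading order
\[
\Delta J_x\simeq a_1d(x)-\gamma(J_x-1)\ ,\qquad
\Delta\ln\pi(a|x)\simeq\frac\gamma\lambda\,w(x)\,\big[U(x)-U(x,a)\big]\ ,
\]
with $w(x)=a_1d(x)/(\gamma J_x)$. For large $\lambda$ the first equation is the
fast one, and at its fixed point
\begin{equation}
w(x)=\rho(x)\ . \label{e.key}
\end{equation}
{\it A place passes on the blame with a probability equal to the relative speed at
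which it is learning itself.} A place visited too rarely to improve therefore
shields the moves leading to it. These moves gain on their punished competitors
until the place is visited often enough. The shielding costs little, because
breaks are likely only where the agent seldom goes. Blind association thus lets a
single weight serve as a preference, as a record of recent visits and as a
learning rate. The main work of the proof is to establish (\ref{e.key}), on
average over time, for the actual stochastic process.

The next result shows that the breaks are essential. A {\it combination lock} has
places $x_1^+,\dots,x_L^+$ and $x_2^-,\dots,x_L^-$, each with $A$ moves, and exits
$x_{L+1}^\pm$. The journey starts at $x_1^+$. One secret move $k_l$ leads from
$x_l^+$ to $x_{l+1}^+$, and all other moves at step $l$ lead to $x_{l+1}^-$. The
penalty is $0$ at $x_{L+1}^+$ and $1$ at $x_{L+1}^-$. Such examples are the
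standard obstacle to undirected exploration \cite{white}. Call a learner
{\it forward} if its $l$-th move in journey $q$ is determined by a random seed, by
the penalties $e_1,\dots,e_{q-1}$, and by the first $l$ places of the journeys
$1,\dots,q$. Its memory and computing power are not restricted.

\begin{theorem}\label{t.lock}
Let the secret moves be independent and uniform, and independent of the seed. A
forward learner opens the lock at least once in $T$ journeys with probability at
most $TA^{-L}$.
\end{theorem}

On the lock, the rule (\ref{e.rule}) becomes a forward learner, for any choice of
rates, as soon as the $\omega_l$ are generated without reference to the weights
and the path. This covers complete replay, independent lapses and traces that fade
at a fixed rate. It is also a forward learner if the replay breaks at weak places
but runs from the start. So are the usual Monte Carlo and likelihood-ratio rules
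\cite{will} with separate parameters for each place. Some information besides the
verdict has to travel backwards, and by Theorem~\ref{t.main} the survival or
failure of the replay is enough.

We now turn to games. Let each place of an acyclic labyrinth belong to one of
several players. At the exit every player receives a penalty in $[0,1]$, whose
mean is a fixed function of the exit and the player. This describes games of
perfect information with chance moves and arbitrary payoffs. Different histories
may lead to the same place, so $S$ can be exponentially smaller than the game
tree. Theorem~\ref{t.main} gives a nearly optimal reply to opponents with fixed
strategies. When all players learn, we let the places mature from the end of the
game towards its beginning, as in the backward policy search of \cite{psdp}. There
are stages $k=1,\dots,L$, whose lengths are independent and uniform in
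$\{0,\dots,T-1\}$. One replay runs through the moves of all players, and in stage
$k$:
\begin{itemize}
\item[--] places of height below $k$ are {\it mature}. Their weights no longer
change, and their coins always succeed.
\item[--] places of height $k$ follow (\ref{e.rule}) with the penalty of their
owner.
\item[--] higher places are {\it young}. They follow (\ref{e.rule}) with the
constant penalty $1$, unlearning whatever is replayed.
\end{itemize}
Let $\pi$ be the final strategy (\ref{e.choice}). Let $\Gamma_j$ be the largest
reduction of mean penalty that player $j$ can obtain by deviating from $\pi$ alone.

\begin{theorem}\label{t.game}
For $\lambda\ge16$, $T\ge N\lambda^7$, the rates (\ref{e.par}) and admissible
initial weights, this process ends after fewer than $LT$ plays, and
\[
\E\sum_j\Gamma_j\le S\,\epsilon(\lambda)\ .
\]
If the moves have deterministic effects, the same bound holds for the expected
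maximum of $\sum_j\Gamma_j$ over all reachable starting places.
\end{theorem}

Polynomial learning of equilibria was known for algorithms that estimate values and
store exploratory strategies \cite{dgz}. Here the young places supply the
exploration, using the same weights with which they will later play.

In summary, blind association and indiscriminate correction suffice for delayed
reinforcement in polynomial time, provided that recall runs backwards and depends
on the strength of the associations. The results have definite limits. The agent
must recognize its place, and we prove nothing about generalization between
similar inputs. The exponents are large and have not been optimized. The condition
that $\lambda$ be large is sufficient, and we do not locate a sharp threshold. For
games we do not know whether the maturation schedule can be dispensed with.

\newpage
\no{\it Details of the analysis}

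\medskip
Several ingredients are borrowed. The reduction of a decision process to one
learning problem per place is due to \cite{ekm}. Counting the unfamiliar as a
success is the idea of \cite{rmax}, and graded versions of it appear in
\cite{cr,levy}. The logarithm of the probability of a move is the usual potential
for exponential weights \cite{acfs}. In the AE problem we use the observation of
\cite{lm} that the cost incurred before a place cancels when its moves are
compared, and our offset $h(x)-1$ has a role similar to the surcharge of
\cite{levy}. The new part is the analysis of the single weights in Steps 1--4.

Write
\[
\kappa=\frac1\lambda\le\frac1{16}\ ,\qquad \Lambda=\ln(\lambda N)>3\ ,\qquad
\mu=\frac\gamma{a_1}=\frac\kappa S\ ,\qquad \delta=\kappa L\Lambda^2\ .
\]
Then $\epsilon(\lambda)=300L\delta$ and $\gamma T\ge\lambda^2$. Angled brackets
denote the average $\av{X_q}=T^{-1}\sum_{q=1}^T\E X_q$. Let $\F_q$ be the history
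before journey $q$, including the choice of $c_q$. We discard places that cannot
be reached. Since every move has positive probability,
$d_q(x)=\E[n_q(x)|\F_q]$ is then positive, and
$\E[n_q(x,a)|\F_q]=d_q(x)\pi_q(a|x)$. Define
\[
U_q(x,a)=\E\big[Y_q(x)\,\big|\,\F_q,\ n_q(x,a)=1\big]\ ,\qquad
U_q(x)=\sum_a\pi_q(a|x)U_q(x,a)\ .
\]
Let $b_q$ be the probability, given $\F_q$, that at least one coin of journey $q$
fails, counting also the coin of the first step. Theorems~\ref{t.main} and
\ref{t.game} rest on the following statement.

\begin{proposition}
Let $\lambda\ge16$ and $T\ge N\lambda^7$. Let admissible weights evolve by
(\ref{e.rule}) with the rates (\ref{e.par}), where the $Y_q(x)$ are arbitrary
$\F_{q+1}$-measurable variables in $[0,1]$. Then for every synapse $(x,a)$
\begin{equation}
\av{\rho_q(x)\,[U_q(x)-U_q(x,a)]}\le272\,\delta\ ,\qquad\mbox{and}\qquad
\av{b_q}\le\delta\ . \label{e.prop}
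\end{equation}
\end{proposition}

In the proof we fix a place $x$ and omit it from $n_q,\rho_q,d_q,Y_q$.

\medskip
\no{\it Step 1: the total weight.} Summing (\ref{e.rule}) over the moves gives
\begin{equation}
J_x^{(q+1)}-1=(1-\gamma)\big(J_x^{(q)}-1\big)+a_1(1-\kappa Y_q)\,n_q\ .
\label{e.total}
\end{equation}
As $a_1/\gamma=\lambda S$, admissibility is preserved, and
$0\le\ln J_x^{(q)}\le\Lambda$. Introduce
\[
s_q=\frac{a_1}{(1-\gamma\rho_q)J_x^{(q)}}\ ,\qquad
t_q=s_q(1-\kappa Y_q)\,n_q\ ,\qquad w_q=\frac{s_qd_q}\gamma\ .
\]
The denominator of $s_q$ equals $1+(1-\gamma)(J_x^{(q)}-1)$ and lies between $1$
and $J_x^{(q)}$. Hence
\begin{equation}
s_q\le a_1\ ,\qquad w_q\ge\frac{d_q}{\mu J_x^{(q)}}\ . \label{e.sw}
\end{equation}
Both $s_q$ and $w_q$ are $\F_q$-measurable. We have
$J_x^{(q+1)}=(1-\gamma\rho_q)(1+t_q)J_x^{(q)}$. Take logarithms, and use
\[
\ln(1+t_q)\ge\frac{1-\kappa}{1+a_1}\,n_qs_q\ ,\qquad
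-\ln(1-\gamma\rho_q)\le\frac{\gamma\rho_q}{1-\gamma}\ ,\qquad
\frac{1+a_1}{(1-\kappa)(1-\gamma)}\le1+2\kappa\ .
\]
For every interval $I$ of journeys and every realization this gives
\begin{equation}
\sum_{q\in I}n_qs_q\le(1+2\kappa)\Big(\Lambda+\gamma\sum_{q\in I}\rho_q\Big)\ .
\label{e.budget}
\end{equation}
So the total plasticity of a place is limited, however often it is visited. Taking
$I=\{1,\dots,T\}$ and using $\E[n_qs_q]=\gamma\,\E w_q$, we find
\begin{equation}
\av{w_q-\rho_q}\le2\kappa+(1+2\kappa)\kappa^2\Lambda\le\kappa\Lambda\ ,
\qquad \av{w_q}\le1+\kappa\Lambda\ . \label{e.mean}
\end{equation}
The expected number of visits to $x$ in journey $q$ is at most $Ld_q(x)$, and each
coin at $x$ fails with probability $1/J_x^{(q)}$. By (\ref{e.sw}),
$b_q\le L\mu\sum_xw_q(x)$. Therefore
$\av{b_q}\le L\kappa(1+\kappa\Lambda)\le\delta$, which is the second claim in
(\ref{e.prop}).

\medskip
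\no{\it Step 2: the change of one probability.} Fix a move $a$ and write
$\pi_q=\pi_q(a|x)$. The share $f_q=J^{(q)}_{xa}/J^{(q)}_x$ becomes
$(f_q+t_qn_q(x,a))/(1+t_q)$. It follows that
\[
\pi_{q+1}\ge\frac{\pi_q+(1-\zeta)\,t_q\,n_q(x,a)}{1+t_q}\ .
\]
Since $\pi_q\ge\zeta/A$, we have $t_q/\pi_q\le s_q/\pi_q\le\kappa^2$. Using
$\ln(1+v)\ge(1-\kappa^2)v$ for $0\le v\le\kappa^2$, together with
$\ln(1+t_q)\le t_q$ and $\zeta=\kappa^2$, we obtain
\begin{equation}
\ln\pi_{q+1}-\ln\pi_q\ \ge\ D_q:=t_q\Big[(1-2\kappa^2)\frac{n_q(x,a)}{\pi_q}-1\Big]\ .
\label{e.D}
\end{equation}
Clearly $D_q\ge-s_q$, and $D_q=0$ if $x$ is not visited. Let $\E'$ denote the
expectation given $\F_q$ and $n_q=1$. Then
\begin{align}
\E'D_q&=s_q\big[(1-2\kappa^2)(1-\kappa U_q(x,a))-(1-\kappa U_q(x))\big]\nonumber\\
&\ge s_q\big[\kappa\,(U_q(x)-U_q(x,a))-2\kappa^2\big]\ , \label{e.drift}\\
\E'D_q^2&\le s_q^2\Big[\frac{(1-2\kappa^2)^2}{\pi_q}-2(1-2\kappa^2)+1\Big]
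\le\frac{s_q^2}{\pi_q}\le\kappa^2s_q\ . \label{e.var}
\end{align}
By (\ref{e.D}), $\sum_{q=1}^TD_q\le\ln(A/\zeta)\le2\Lambda$. Also
$\E[D_q|\F_q]=d_q\,\E'D_q$. Inserting (\ref{e.drift}) and dividing by
$\kappa\gamma T$ gives, with (\ref{e.mean}),
\begin{equation}
\av{w_q\,[U_q(x)-U_q(x,a)]}\le\frac{2\Lambda}{\kappa\gamma T}+2\kappa\av{w_q}
\le3\kappa\Lambda\le\delta\ . \label{e.local}
\end{equation}
It remains to replace $w_q$ by $\rho_q$.

\medskip
\no{\it Step 3: visit probabilities fall slowly.} Let
$M=\lceil2\Lambda/\gamma\rceil\le3\Lambda/\gamma$, and fix $q>M$. We show that,
with probability at least $1-\kappa$,
\begin{equation}
d_{q'}\le e^{133\delta}d_q+\kappa\mu\qquad\mbox{for all }\ q-M\le q'<q\ .
\label{e.slow}
\end{equation}
Consider any synapse and any journey $r$. We have $-\lambda D_r\le\lambda a_1\le1$,
and $e^v\le1+v+v^2$ for $v\le1$. From (\ref{e.drift}) and (\ref{e.var}),
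\[
\E'e^{-\lambda D_r}\le1+(1+2\kappa)s_r+s_r\le e^{3s_r}\ .
\]
Hence $\E[\exp(-\lambda D_r-3n_rs_r)|\F_r]\le1$. For fixed $q'$, Markov's
inequality shows that, except with probability $e^{-7\Lambda}$,
\[
-\lambda\sum_{r=q'}^{q-1}D_r\ \le\ 7\Lambda+3\sum_{r=q'}^{q-1}n_rs_r\ \le\ 19\Lambda\ .
\]
In the last step (\ref{e.budget}) bounds the sum by
$(1+2\kappa)(3\Lambda+\gamma)\le4\Lambda$. There are at most $N$ synapses and $M$
values of $q'$, and $NMe^{-7\Lambda}\le3\Lambda/(\lambda^2N^5)\le\kappa$. So with
probability at least $1-\kappa$,
\[
\pi_{q'}(a|y)\le e^{19\kappa\Lambda}\,\pi_q(a|y)
\]
for all synapses $(y,a)$ and all $q'$ in the window.

From any place, a journey continues for more than $2L$ moves with probability at
most $1/2$. It therefore lasts longer than
$L'=2L\lceil3\Lambda\rceil\le7L\Lambda$ moves with probability at most
$2^{-3\Lambda}\le e^{-2\Lambda}\le\kappa\mu$. Each path of at most $L'$ moves
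ending at a first visit to $x$ is at most
$e^{19\kappa\Lambda L'}\le e^{133\delta}$ times as likely under $\pi_{q'}$ as under
$\pi_q$. Summing over these paths proves (\ref{e.slow}).

\medskip
\no{\it Step 4: recall matches the speed of learning.} Again let $q>M$, and put
$\theta_j=(1-\gamma)^{j-1}$. Since $(1-\gamma)^M\lambda S\le\kappa$, iterating
(\ref{e.total}) gives
\[
J_x^{(q)}\le1+\kappa+a_1\sum_{j=1}^M\theta_j\,n_{q-j}\ .
\]
For $0\le\theta\le1$ we have
$\E[e^{\kappa\theta n_r}|\F_r]\le\exp(\kappa(1+\kappa)\theta d_r)$. By Markov's
inequality, except with probability $e^{-\Lambda}\le\kappa$,
\[
\sum_{j=1}^M\theta_j\,n_{q-j}\le(1+\kappa)\sum_{j=1}^M\theta_j\,d_{q-j}
+\lambda\Lambda\ .
\]
Combine this with (\ref{e.slow}), $a_1\sum_j\theta_j\le1/\mu$ and
$a_1\lambda\le\kappa^3$. With probability at least $1-2\kappa$,
\[
J_x^{(q)}\le1+\kappa+\kappa^3\Lambda
+(1+\kappa)\Big(e^{133\delta}\frac{d_q}\mu+\kappa\Big)
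\le e^{134\delta}\Big(1+\frac{d_q}\mu\Big)\ ,
\]
because $2\kappa+\kappa^2+\kappa^3\Lambda\le\delta$. On this event (\ref{e.sw})
yields
\[
\rho_q-w_q\le1-\frac{1+d_q/\mu}{J_x^{(q)}}\le134\,\delta\ .
\]
In all cases $\rho_q-w_q\le1$, and the first $M$ journeys form a fraction at most
$3\kappa^2\Lambda$ of the total. Hence
\[
\av{(\rho_q-w_q)_+}\le134\,\delta+2\kappa+3\kappa^2\Lambda\le135\,\delta\ .
\]
Deviations of the other sign are controlled by (\ref{e.mean}):
\[
\av{|w_q-\rho_q|}=\av{w_q-\rho_q}+2\av{(\rho_q-w_q)_+}\le271\,\delta\ .
\]
This is the rigorous form of (\ref{e.key}). Together with (\ref{e.local}) and
$|U_q(x)-U_q(x,a)|\le1$ it proves the Proposition. \hfill$\Box$

\medskip
Since $U_q(x,a)\ge0$ and $\rho_q(x)\le1$, the Proposition implies
\begin{equation}
\av{\rho_q(x)U_q(x)-U_q(x,a)}\le272\,\delta\ . \label{e.use}
\end{equation}
For a function $G$ on places and exits we write
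$pG(x,a)=\sum_yp(y|x,a)G(y)$.

\medskip
\no{\it Proof of Theorem \ref{t.main}(a).} Let $m(x,a)$ be the expected number of
uses of $(x,a)$ in a journey under $\sigma$. These numbers are not random, and
their sum is at most $L$. Consider a journey started at $y$ with the probabilities
$\pi_q,\rho_q$. Let $G_q(y)$ be the mean of $c_q$ at its exit, counted as zero if
any coin fails. At an exit, $G_q=c_q$. By the Markov property,
\[
U_q(x,a)=pG_q(x,a)\ ,\qquad G_q(x)=\rho_q(x)U_q(x)\ .
\]
Summing the decrements of $G_q$ along a journey under $\sigma$ gives
\begin{align*}
G_q(x_0)-e_q(\sigma)&=\sum_{x,a}m(x,a)\,\big[G_q(x)-pG_q(x,a)\big]\\
&=\sum_{x,a}m(x,a)\,\big[\rho_q(x)U_q(x)-U_q(x,a)\big]\ .
\end{align*}
Moreover $\E[e_q|\F_q]\le G_q(x_0)+b_q$. By (\ref{e.use}) and (\ref{e.prop}),
$\av{e_q-e_q(\sigma)}\le272L\delta+\delta\le\epsilon(\lambda)$. \hfill$\Box$

\medskip
\no{\it Proof of Theorem \ref{t.main}(b).} The new $Y_q(x)$ lies in $[0,1]$, so
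the Proposition applies. Condition on $\F_q$ and omit the index $q$. For a journey
started at $y$, let $V(y)$ be the mean sum of the contributions $c$, and let $u(y)$
be the probability that some coin fails. At exits put $V=u=h=0$. Let $C(x)$ be the
mean sum of the contributions before $x$, given that $x$ is visited. It does not
depend on the move made at $x$. Since $\omega_le\le e$,
\[
L\,U(x,a)\le C(x)+c(x,a)+pV(x,a)+(h(x)-1)\big(1-pu(x,a)\big)\ .
\]
Given a visit to $x$, the number $L\rho(x)U(x)$ is the mean of $e+h(x)-1$, counted
as zero if the coin at $x$ or a later coin fails. Since $e\le1$,
\[
L\,\rho(x)U(x)\ge C(x)+V(x)-u(x)+(h(x)-1)\big(1-u(x)\big)\ .
\]
Put $G(y)=V(y)-h(y)u(y)$. Every successor $y$ of $x$ has $h(y)\le h(x)-1$.
Subtracting the two inequalities therefore gives
\[
G(x)-c(x,a)-pG(x,a)\le L\,\big[\rho(x)U(x)-U(x,a)\big]\ .
\]
Summed with the weights $m(x,a)$, the left side becomes $G(x_0)-e_q(\sigma)$.
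Finally $\E[e_q|\F_q]=V(x_0)\le G(x_0)+Lb_q$. Hence
$\av{e_q-e_q(\sigma)}\le L(272L\delta+\delta)\le L\,\epsilon(\lambda)$.
\hfill$\Box$

\medskip
\no{\it Proof of Theorem \ref{t.lock}.} Consider an auxiliary process in which the
learner is always told that its penalty is $1$. By induction on $l$, the first $l$
places of all journeys, and hence all $l$-th moves, are determined by the seed and
by $k_1,\dots,k_{l-1}$. Given these data, $k_l$ is uniform. A journey which has
reached $x_l^+$ therefore continues to $x_{l+1}^+$ with conditional probability
$1/A$, and each journey opens the lock with probability $A^{-L}$. The true process
makes the same moves as the auxiliary one up to and including its first success. A
union bound completes the proof. \hfill$\Box$

\medskip
\no{\it Proof of Theorem \ref{t.game}.} Let $V_j(y)$ be the mean penalty of player
$j$ from $y$ under the final strategy $\pi$. For a place $x$ with owner $j$, put
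\[
g(x)=V_j(x)-\min_a\,pV_j(x,a)\ \ge\ 0\ .
\]
Let $r(x)$ be the largest probability with which the players can jointly steer the
play to $x$. By backward induction it is attained by a deterministic strategy
$\sigma$, which depends only on $x$ and the transition probabilities. We claim that
\begin{equation}
r(x)\,\E\,g(x)\le\epsilon(\lambda)\ . \label{e.gap}
\end{equation}

We may assume $r(x)>0$. Let $k=h(x)$, condition on the history before stage $k$,
and imagine this stage continued for $T$ plays. The weights at its actual end are
those before a play $q$ drawn uniformly from $\{1,\dots,T\}$. The places that are
not mature form a labyrinth in which the mature places act as exits, and the
Proposition applies to it.

Let $P_q(y)$ be the probability that all coins succeed in a play started at $y$.
Then $P_q(x)=\rho_q(x)$ and $P_q(x_0)=1-b_q$. At a young place $y$ we have
$U_q(y,a)=pP_q(y,a)$ and $P_q(y)=\rho_q(y)U_q(y)$. Follow $\sigma$ from $x_0$ up
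to the first place or exit $Z$ that is not young. This takes at most $L-1$ moves.
Summing (\ref{e.use}) along the way gives
\[
\av{P_q(x_0)-\E_\sigma P_q(Z)}\le272(L-1)\delta\ ,
\]
where $\E_\sigma$ averages over $Z$ only. Since $Z=x$ with probability $r(x)$, we
have $\E_\sigma P_q(Z)\le1-r(x)(1-\rho_q(x))$. Consequently
\begin{equation}
r(x)\av{1-\rho_q(x)}\le272(L-1)\delta+\delta\ . \label{e.cover}
\end{equation}
All places below $x$ are mature, so $U_q(x,a)=pV_j(x,a)$ throughout the stage. Let
$a^*$ minimize this quantity, and put $g_q=U_q(x)-U_q(x,a^*)\in[0,1]$. The
conditional mean of $g(x)$ is $\av{g_q}$. By (\ref{e.prop}),
\[
\av{g_q}\le\av{\rho_q(x)\,g_q}+\av{1-\rho_q(x)}\le272\,\delta+\av{1-\rho_q(x)}\ .
\]
Multiplying by $r(x)\le1$ and using (\ref{e.cover}) proves (\ref{e.gap}).

Now let player $j$ deviate in any way, possibly depending on the history of the
play. The gain is the expected sum of $V_j(x_l)-pV_j(x_l,a)$ over the steps $l$,
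where $a$ is the move made. At places of other players these terms have mean zero.
At a place $x$ of player $j$ the term is at most $g(x)$, and $x$ is reached with
probability at most $r(x)$. Hence $\sum_j\Gamma_j\le\sum_xr(x)g(x)$, and
(\ref{e.gap}) gives the first assertion. If the moves have deterministic effects,
then $r(x)=1$ at every reachable place. The same sum then bounds
$\sum_j\Gamma_j$ for all reachable starting places at once. \hfill$\Box$

\bigskip
We add two {\it illustrations}, both of which are consequences of the theorems.

\bigskip
\no{\it Illustration 1}

\medskip
Consider an agent on a board with obstacles, as in \cite{ks}, but able to recognize
its cell. There are $S$ cells and $A=4$ directions, and one-way passages are
allowed. Each attempted move ends the journey with probability $1/L$, in which case
the penalty is $1$. Arrival at the goal gives the penalty $0$. The agent has no
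clock and is not told the length of its path.

Suppose that the shortest path has $D\le L/2$ moves. A path of $\tau$ moves is
completed with probability $(1-1/L)^\tau$. Any path other than a shortest one thus
loses at least $(1-1/L)^D/L\ge1/(2L)$ in probability of success. Let $\phi_q$ be
the probability that the strategy $\pi_q$, if left uninterrupted, fails to follow a
shortest path. Theorem~\ref{t.main} gives
\[
\av{\phi_q}\le2L\,\epsilon(\lambda)\qquad\mbox{for }\ T\ge4S\lambda^7\ .
\]
So one bit of feedback per journey leads to exactly shortest paths, on most
journeys, in polynomial time. If the obstacles are rearranged and the goal stays
within distance $L/2$, the same bound holds for the next $T$ journeys, starting
from whatever weights the old board has left behind.

\bigskip
\no{\it Illustration 2}

\medskip
The combination lock is the problem of producing a hidden string of $L$ letters
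when only the complete string is rewarded. After each letter the agent recognizes
the place it has reached, but nothing marks that place as good or bad. Until the
first success every journey receives the same penalty. A complete replay then
treats all moves alike, and by Theorem~\ref{t.lock} an even chance of one success
requires at least $A^L/2$ journeys.

Under the replay law (\ref{e.choice}) the same constant penalty has unequal
effects, since it seldom travels back through a place that has seldom been
reached. Here $N=(2L-1)A$. By Theorem~\ref{t.main}, the expected fraction of
successful journeys exceeds $1/2$ after a time which is linear in $A$, up to
logarithms, and polynomial in $L$. The two agents have the same synapses, the same
rates and the same feedback, and differ only in that the successful one fails to
recall part of what it has done.

\end{document}
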